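\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CD}{\mathbb{CD}}
\newcommand{\PH}{\mathrm{PH}_*}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Christoffel-Darboux persistence is hard to approximate in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Roos Hoefgeest and Slot attach a persistence module to a point cloud in $[-1,1]^n$ using its Christoffel-Darboux kernel of degree $d$. Their algorithm is linear in the number of points but exponential in $n$. We determine how well the finite bars of the regularized module can be approximated when $n$ is part of the input. Fix $d\ge2$ and a regularization parameter $\eps\in(0,1]$, and put $T=\log(n^{d-1}/\eps)$. No finite bar is longer than $T+d+2$. For fixed $\delta\in(0,1/2)$, it is PSPACE-complete to distinguish clouds with a finite bar of length at least $(1-\delta)T$ from clouds with none longer than $\delta T$. A diagram that ignores the data approximates the finite bars within bottleneck distance $T/4+d+1$, and no polynomial-time algorithm improves the constant $1/4$ unless $\mathrm{P}=\mathrm{PSPACE}$. The hardness also holds without regularization, even when the supremum of the Christoffel polynomial is within a constant factor of its least possible value. Finally, under the Exponential Time Hypothesis, the longest finite bar of the unregularized module cannot be computed in time $(nd)^{o(n)}$ times a polynomial in the input size.
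\end{abstract}

\maketitle

\section{Introduction}

To apply persistent homology to a point cloud, one must first choose a filtration. This choice decides both how the result reacts to noise and what it costs to compute. Roos Hoefgeest and Slot~\cite{RS} filter the box $[-1,1]^n$ by the logarithm of the \emph{Christoffel polynomial} of the cloud $\cX$, which is obtained by inverting its moment matrix of degree $d$ (see~\cite{LPP}). The resulting module $\CD(\cX,d)$ is locally stable in the Wasserstein distance, and the cost of computing it is linear in the number $N$ of points. They point out two drawbacks:
\begin{enumerate}
\item The running time they state for their exact algorithm contains a term $(nd)^{O(n)}$.\footnote{This term comes from the algorithm of Basu and Karisani. Theorem~1 of \cite{BK} itself gives the weaker bound $(nd)^{n^{O(p)}}$ for homology up to dimension $p$. Our results use neither bound.}
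\item Their stability constant grows with the supremum of the Christoffel polynomial, which measures how close $\cX$ is to being algebraically degenerate.
\end{enumerate}
For the first, they observe that their filtration is a very special semialgebraic one, and ask for more effective algorithms in such cases. For the second, they suggest regularizing the moment matrix. One might hope that the two remedies combine, so that a rough approximation of the regularized diagram takes time polynomial in $n$ and $N$. The Vietoris-Rips diagram in a fixed homological dimension can be computed exactly in such time.

Several lower bounds are known for related problems. Connectivity questions for general semialgebraic sets are PSPACE-hard, by work going back to Reif~\cite{Reif}. B\"urgisser and Cucker~\cite{BC} and Scheiblechner~\cite{Sch} prove such hardness for Betti numbers, and Gopalan et al.~\cite{GKMP} prove it for the connectivity of the solutions of a Boolean formula. For point clouds, Kolbe and Mayr~\cite{KM} reduce matrix rank to the approximation of Vietoris-Rips and \v{C}ech barcodes. These results do not cover $\CD(\cX,d)$, for which we know of no earlier lower bound. Here a reduction cannot choose the polynomial. It can only list points, and it must do so without knowing where the hard features are.

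In this paper, we show that the hope above fails for every $d\ge2$, unless $\mathrm P=\mathrm{PSPACE}$. (For $d=1$ the sublevel sets are convex.) We start from the fact that a moment matrix sees the Zariski closure of the data, which is developed by Pauwels, Putinar and Lasserre~\cite{PPL}. We apply it to measures on graphs of maps, whose regularized kernels were studied by Marx et al.~\cite{Marx} for the purpose of function approximation.

\subsection{Contributions and outline}
Write $\CD_\eps(\cX,d)$ for the module with regularization parameter $\eps\in(0,1]$, and put
\[
T:=\log(n^{d-1}/\eps).
\]
Our main technical result (Theorem~\ref{thm:transfer}) turns a system of polynomial inequalities $|G_i(z)|\le1$ with $G(0)=0$ into a point cloud whose entire diagram is known up to a small error. The construction has three steps:
\begin{enumerate}
\item \textbf{Extrapolation.} Sample a small patch of the graph of $G$. The Christoffel polynomial is then small wherever this graph meets the box.
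\item \textbf{Repetition.} Repeat each coordinate many times. Averaging over the copies shrinks the regularizing measure towards the origin, which lengthens the bars.
\item \textbf{Discretization.} Replace all continuous measures by explicit finite ones.
\end{enumerate}

\subsection*{The possible barcodes.}
In Section~\ref{sec:bars} we show that every finite bar of $\CD_\eps(\cX,d)$ of length at least $1$ lies in $[-1,T+d+1]$. For fixed $d\ge2$ and $n\to\infty$ there is no other restriction: after division by $T$, every finite barcode in $[0,1]$ occurs as a limit.

\subsection*{A sharp threshold for approximation.}
Fix $d\ge2$, $\eps$ and $\delta\in(0,1/2)$. In Section~\ref{sec:pspace} we show that it is PSPACE-complete to tell whether some finite bar has length at least $(1-\delta)T$, or none is longer than $\delta T$. Unless $\mathrm P=\mathrm{PSPACE}$, the best worst-case bottleneck error for the finite bars in polynomial time is therefore $T/4$, to leading order. It is attained without reading the data. The hard clouds are as non-degenerate as possible up to a constant factor, and they are hard for $\CD(\cX,d)$ as well.

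\subsection*{The exponent of the exact algorithm.}
In Section~\ref{sec:eth} we assume the Exponential Time Hypothesis. Approximating the longest finite bar of $\CD(\cX,d)$ then takes time $d^{\Omega(n)}$, for each fixed $d\ge2$ and for $d=\lfloor n^{1/3}\rfloor$. In particular, the term $(nd)^{O(n)}$ cannot be improved to $(nd)^{o(n)}$.

\section{Background}

\subsection*{Notations and conventions.}
We write $B_n=[-1,1]^n$, and $\lambda_n$ for the uniform probability measure on $B_n$. The maximum norm of a vector is $|x|$. For a polynomial $f$, we write $\|f\|_\infty$ for the supremum of $|f|$ on the box, $\|f\|_\nu$ for its norm in $L^2(\nu)$, and $\|f\|_1$ for the sum of the absolute values of its coefficients. The space $\R[x]_d$ of polynomials of degree at most $d$ has dimension $s(n,d)=\binom{n+d}{d}$. As in~\cite{RS}, logarithms are in base $10$ and homology is over a fixed finite field. Constants in $O(\cdot)$ are absolute, except where parameters have been declared fixed.

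A \emph{cloud} $\cX$ is a list of $N$ rational points of $B_n$, with repetitions allowed. Its empirical probability measure is $\mu_\cX$.

\subsection{Persistent homology}
We write $\PH(X,\varphi)$ for the persistence module of the sublevel sets of $\varphi:X\to\R$; see~\cite{EH}. Our functions are logarithms of positive continuous semialgebraic functions on boxes. Their diagrams consist of one infinite bar and finitely many \emph{finite bars} $[t_0,t_1)$. The finite bars describe the reduced homology.

The bottleneck distance $d_B$ between two modules is the maximum, over all homological dimensions, of the bottleneck distance between their diagrams. By algebraic stability~\cite{CCGGO}, modules that are $c$-interleaved satisfy $d_B\le c$. This applies to two functions that differ by at most $c$, and also in the following situation.

\begin{lemma}\label{lem:inter}
Let $\varphi:X\to\R$ and $\psi:Y\to\R$ be as above, and let $c\ge0$. Let $\pi:X\to Y$ and $\iota:Y\to X$ be continuous with $\pi\iota=\mathrm{id}$, and let $A_\tau$ be a homotopy from $\iota\pi$ to the identity. If
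\[
\psi\circ\pi\le\varphi,\qquad \varphi\circ\iota\le\psi+c,\qquad \varphi\circ A_\tau\le\varphi+c\quad(0\le\tau\le1),
\]
then $d_B(\PH(X,\varphi),\PH(Y,\psi))\le c$.
\end{lemma}
\begin{proof}
The maps $\pi$ and $\iota$ raise levels by at most $c$. Their compositions are homotopic to inclusions of sublevel sets, so they induce a $c$-interleaving.
\end{proof}

\subsection{The Christoffel polynomial}
Let $\nu$ be a finite measure on $B_n$ for which $\|\cdot\|_\nu$ is a norm on $\R[x]_d$. Its Christoffel polynomial has the variational description~\cite{LPP}
\begin{equation}\label{eq:var}
P^\nu_d(x)=\max\{f(x)^2: f\in\R[x]_d,\ \|f\|_\nu\le1\}.
\end{equation}
We put $\CD(\nu,d)=\PH(B_n,\log P^\nu_d)$, and
\[
\CD(\cX,d):=\CD(\mu_\cX,d),\qquad \CD_\eps(\cX,d):=\CD(\mu_\cX+\eps\lambda_n,d).
\]
The first module requires $\cX$ to be \emph{non-degenerate}, meaning that $\|\cdot\|_{\mu_\cX}$ is a norm on $\R[x]_d$. The second is the regularization suggested in~\cite[Section~5]{RS}. In our constructions $1/\eps$ is an integer. This is no real restriction, since rounding $1/\eps$ up changes $T$ and the diagram by at most $\log2$.

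The mean of $P_d^{\mu_\cX}$ over $\cX$ equals $s(n,d)$. Hence every non-degenerate cloud satisfies
\begin{equation}\label{eq:trace}
\|P^{\mu_\cX}_d\|_\infty\ge s(n,d).
\end{equation}

We need two elementary estimates. Let $(b_\alpha)$ be the product Legendre basis, orthonormal for the uniform measure. The univariate element of degree $r$ has supremum $\sqrt{2r+1}$, and coefficient norm at most $\sqrt{2r+1}\,(1+\sqrt2)^r$. So $\|b_\alpha\|_\infty^2\le3^{|\alpha|}$ and $\|b_\alpha\|_1\le5^{|\alpha|}$, where $|\alpha|=\sum_i\alpha_i$. By Cauchy-Schwarz, every $f$ of degree at most $\ell$ in $k$ variables satisfies
\begin{equation}\label{eq:norms}
\|f\|_{\lambda_k}\le\|f\|_\infty\le\|f\|_1\le(10k)^\ell\|f\|_{\lambda_k}.
\end{equation}
Next, let $Y$ be the mean of $m$ independent uniform variables on $[-1,1]$. Comparing their moments with those of standard Gaussians gives
\begin{equation}\label{eq:moments}
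\mathbb E\,Y^{2r}\le(2r-1)!!\,m^{-r}\le(r/m)^r\qquad(r\ge1).
\end{equation}

\section{The barcodes of the module in high dimension}\label{sec:bars}

\subsection{An upper bound on the length of a bar}
The regularized Christoffel polynomial can be of order $n^d/\eps$. Its significant topological features, however, disappear at a level that is smaller by a factor $n$.

\begin{theorem}\label{thm:window}
Let $d\ge1$, $\eps\in(0,1]$, and let $\cX$ be any cloud in $B_n$. Every finite bar of $\CD_\eps(\cX,d)$ of length at least $1$ is contained in $[-1,T+d+1]$.
\end{theorem}
\begin{proof}
Let $\nu=\mu_\cX+\eps\lambda_n$ and $P=P_d^\nu$. Constant polynomials in~\eqref{eq:var} give $P\ge1/2$, so no bar starts before $-1$.

Let $f=\sum_{|\alpha|\le d}c_\alpha b_\alpha$ satisfy $\|f\|_\nu\le1$, so that $\sum c_\alpha^2\le1/\eps$. If $\alpha$ has $d$ nonzero entries, then $b_\alpha$ is a multiple of a monomial of degree $d$. The number of remaining indices is $\sum_{i<d}\binom ni\binom di\le2^dn^{d-1}$. For $x\in B_n$ and $\rho\in[0,1]$, only these indices contribute to $f(\rho x)-\rho^df(x)$. Cauchy-Schwarz gives
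\[
|f(\rho x)-\rho^df(x)|\le2\sqrt{6^dn^{d-1}/\eps},
\qquad\text{so}\qquad
\sqrt{P(\rho x)}\le\sqrt{P(x)}+2\sqrt{6^d\,10^T}.
\]
Thus the radial contraction raises $\sqrt P$ by at most $2\sqrt{6^d10^T}$, and it kills all reduced homology. Every finite bar $[t_0,t_1)$ therefore satisfies $10^{t_1/2}\le10^{t_0/2}+2\sqrt{6^d10^T}$. If $t_1-t_0\ge1$, this yields $10^{t_1/2}\le3\sqrt{6^d10^T}$, and so $t_1\le T+d+1$.
\end{proof}

\begin{example}\label{ex:two}
Let $d\ge2$, and let $\cX$ consist of $(0,\dots,0)$ and $(1,\dots,1)$. Then $P\le2$ at both points. Write $\bar x$ for the mean of the coordinates of $x$. The polynomial $f=\bar x^{d-1}(1-\bar x)$ vanishes on $\cX$, so $\|f\|_\nu^2\le4\eps(d/n)^{d-1}$ by~\eqref{eq:moments}. It equals $2^{-d}$ on the hyperplane $\bar x=1/2$, which separates the two points. Hence, for large $n$, there is a finite bar of length at least $T-O(d\log d)$.
\end{example}

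\subsection{From polynomial inequalities to point clouds}
For a polynomial map $G:\R^h\to\R^m$, we define
\[
v_G(z):=\max\{0,|G(z)|-1\},\qquad S_r:=\{z\in B_h: v_G(z)\le r\}\quad(r\ge0).
\]
Thus $S_r$ consists of the points that violate the inequalities $|G_i(z)|\le1$ by at most $r$.

\begin{theorem}\label{thm:transfer}
Let $2\le D\le d$, and let $G:\R^h\to\R^m$ be a polynomial map of degree at most $D$ with rational coefficients and $G(0)=0$. Let $\kappa\ge h+m$ be an integer with $\|G_i\|_1\le\kappa$ for all $i$. Let $n\ge h+m$, let $1/\eps$ be a positive integer, and put $L=n^{d-D+1}/\eps$. Then there is a non-degenerate cloud $\cX$ in $B_n$ such that:
\begin{enumerate}
\item both $\CD(\cX,d)$ and $\CD_\eps(\cX,d)$ are within bottleneck distance $O(d^2\log\kappa)$ of
\begin{equation}\label{eq:model}
\PH\big(B_h,\ \log\max\{1,Lv_G^2\}\big);
\end{equation}
\item $\|P^{\mu_\cX}_d\|_\infty\le8(d+1)3^d\,s(n,d)/\eps$;
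\item $N\le(nd)^{O(d^2)}/\eps$, and $\cX$ can be computed in time polynomial in this bound and in the bit sizes of $G$ and $\kappa$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tech}. The sublevel set of~\eqref{eq:model} at time $t$ is empty for $t<0$, and is $S_r$ with $r=\sqrt{10^t/L}$ for $t\ge0$. The error in (1) depends neither on $n$ nor on $\eps$. Moreover, for quadratic $G$ we have $\log L=T$, which matches Theorem~\ref{thm:window}.

\subsection{From formulas to point clouds}
We use quadratic maps to encode filtered cubical complexes, which may have exponentially many faces.

\begin{definition}
A \emph{literal} is one of the functions $z_i$ (positive) or $1-z_i$ (negative) on $[0,1]^a$. A \emph{clause} is a set of literals. It \emph{holds} at $z$ if one of its literals equals $1$ there. A \emph{timed formula} $\Phi$ is a nonempty finite family of clauses $C$, each containing a negative literal and each carrying a \emph{lifetime} $\tau_C\in[0,1]$. We put
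\[
K_\tau(\Phi):=\{z\in[0,1]^a:\text{every clause with }\tau_C>\tau\text{ holds at }z\}\qquad(\tau\ge0),
\]
and $K_\tau(\Phi)=\emptyset$ for $\tau<0$. The size $|\Phi|$ is the total number of variables, clauses and occurrences of literals.
\end{definition}

\begin{theorem}\label{thm:formula}
Let $\Phi$ be a timed formula, let $d\ge2$ and $n\ge|\Phi|$, and let $1/\eps$ be a positive integer. There is a cloud $\cX$ in $B_n$, satisfying Theorem~\ref{thm:transfer}(2), for which both $\CD(\cX,d)$ and $\CD_\eps(\cX,d)$ are within bottleneck distance $O(d^2\log|\Phi|)$ of the module $t\mapsto H_*(K_{t/T}(\Phi))$. If $d$ is fixed and all lifetimes equal $1$, then $\cX$ can be computed in time polynomial in $n$ and $1/\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:red}. A first consequence is a converse to Theorem~\ref{thm:window}.

\begin{corollary}\label{cor:limits}
Fix $d\ge2$ and $\eps\in(0,1]$. Let $\mathcal D$ be a finite multiset of bounded intervals of positive length, each with a homological dimension. The following are equivalent:
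\begin{enumerate}
\item there are clouds $\cX_n$ in $B_n$ such that the finite bars of $\CD_\eps(\cX_n,d)$, divided by $T$, converge to $\mathcal D$ in bottleneck distance as $n\to\infty$;
\item all intervals of $\mathcal D$ lie in $[0,1]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $T\to\infty$, Theorem~\ref{thm:window} shows that (1) implies (2).

For the converse, give each interval $[t_0,t_1)$ of dimension $p$ its own $p+1$ coordinates of a cube $[0,1]^a$ with $a\ge1$. These coordinates span a face through the origin. Let the boundary of this face be present from time $t_0$, and the face itself from time $t_1$. The origin enters at time $0$, and all remaining faces at time $1$. Before time $1$ this filtration is a wedge of spheres and balls, and its finite bars are exactly $\mathcal D$.

For each face $F\ne\{0\}$, form the clause of all literals that are not identically $1$ on $F$. It contains a negative literal. It fails at $z$ exactly when the smallest face containing $z$ contains $F$. Give it the entry time of $F$ as its lifetime. Then $K_\tau(\Phi)$ is the filtration just described. As $\Phi$ does not depend on $n$, Theorem~\ref{thm:formula} gives (1).
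\end{proof}

\section{Hardness of approximation}

\subsection{A sharp threshold}\label{sec:pspace}
The next lemma adapts the configuration-graph arguments of~\cite{Reif,BC,Sch,GKMP}. We need a version in which the complex is contractible for all negative instances, and we prove it in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:pspace}
Fix $p\ge0$. Given a timed formula $\Phi$ whose lifetimes all equal $1$, it is PSPACE-hard to distinguish the case $\widetilde H_p(K_0(\Phi))\ne0$ from the case that $K_0(\Phi)$ is contractible.
\end{lemma}

\begin{theorem}\label{thm:main}
Fix $d\ge2$, $p\ge0$ and $\delta\in(0,1/2)$. Let $\eps=\eps_0n^{-\gamma}$, for a fixed rational $\eps_0\in(0,1]$ and a fixed integer $\gamma\ge0$. Given $n\ge2$ and a cloud $\cX$ in $B_n$, it is PSPACE-complete to distinguish the following two cases.
\begin{itemize}
\item[(Y)] $\CD_\eps(\cX,d)$ has a finite bar of dimension $p$ and length at least $(1-\delta)T$.
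\item[(N)] All finite bars of $\CD_\eps(\cX,d)$, in all dimensions, have length at most $\delta T$.
\end{itemize}
The problem remains PSPACE-hard with $\CD(\cX,d)$ in place of $\CD_\eps(\cX,d)$. In both versions, hardness holds for clouds with $\|P_d^{\mu_\cX}\|_\infty=O(s(n,d)/\eps)$.
\end{theorem}
\begin{proof}
Let $\Phi$ be as in Lemma~\ref{lem:pspace}. The finite bars of $t\mapsto H_*(K_{t/T}(\Phi))$ are copies of $[0,T)$, and their multiplicities are the reduced Betti numbers of $K_0(\Phi)$. Apply Theorem~\ref{thm:formula}, with $1/\eps$ rounded up, and with $n$ a large fixed power of $|\Phi|$. Since $T\ge\log n$, we can choose this power so that the total error is at most $\delta T/2$. The two cases of the lemma then give (Y) and (N), for both modules. The reduction takes polynomial time.

We now show membership in PSPACE. Let $P$ be the regularized Christoffel polynomial. By~\eqref{eq:var}, $\sqrt P$ is a maximum of functions $|f|$ with $\deg f\le d$ and $\|f\|^2_\infty\le3^ds(n,d)/\eps$. Markov's inequality and the bound $P\ge1/2$ show that $\log P$ has Lipschitz constant $n^{O(1)}$. At resolution $m$, the grid scheme of~\cite[Section~3.3]{RS} has bottleneck error at most $2\sqrt n/m$ times this constant. It therefore reaches any fixed accuracy on a complex with $2^{O(n\log n)}$ simplices.

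The value of $P$ at a vertex, and each entry of the boundary matrix, can be computed in polynomial time. The multiplicity of a bar is a signed sum of four ranks of submatrices of the boundary matrix~\cite{EH}. The rank of a matrix over a fixed finite field can be computed in space polylogarithmic in its size~\cite{Mul}. By running through all pairs of vertices, we thus find the longest finite bar of the grid filtration in polynomial space.
\end{proof}

For constant $\eps$, the hard clouds meet the lower bound~\eqref{eq:trace} up to a constant factor. The stability constant of~\cite{RS} is then polynomial in $n$, so the hardness is not caused by degeneracy.

At the other extreme, let $\gamma$ be large. The hard clouds satisfy $\log\|P^{\mu_\cX}_d\|_\infty\le T+\log n+O(1)$, and all finite bars of $\CD(\cX,d)$ lie in $[0,\log\|P_d^{\mu_\cX}\|_\infty]$. So for the unregularized module too, the gap can cover an arbitrarily large fraction of the possible range.

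\begin{corollary}[Approximation threshold]\label{cor:threshold}
Let $d,p,\eps$ be as in Theorem~\ref{thm:main}, and let multiplicities in diagrams be written in binary.
\begin{enumerate}
\item Let $\mathcal D_n$ consist of $(2n+2d+2)^n$ copies of $[T/4,3T/4)$. For every cloud $\cX$ in $B_n$, the finite $p$-dimensional bars of $\CD_\eps(\cX,d)$ are within bottleneck distance $T/4+d+1$ of $\mathcal D_n$.
\item For fixed $\delta\in(0,1/4)$, it is PSPACE-hard to compute a diagram within bottleneck distance $(1/4-\delta)T$ of these bars.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) By Theorem~\ref{thm:window}, a finite bar longer than $T/2+d+1$ starts in $[-1,T/2)$ and ends in $(T/2,T+d+1]$. The number of such bars is at most the sum of the Betti numbers of the sublevel set at time $T/2$. This set is defined by non-strict polynomial inequalities whose degrees add up to $2n+2d$. By Milnor's bound~\cite[Theorem~3]{Mil}, the sum is at most $(2n+2d+2)^n$. Match each such bar to a bar of $\mathcal D_n$, and leave all other bars unmatched.

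(2) In case (Y), the output has a bar of length at least $(1/2+\delta)T$. In case (N), it has no bar longer than $(1/2-\delta)T$.
\end{proof}

\subsection{The exponent of the exact algorithm}\label{sec:eth}
The reduction above increases the dimension polynomially. To bound the exponent, we do not repeat coordinates, and we store about $\log_2d$ bits in each coordinate. The Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, no algorithm solves $3$-SAT on $a$ variables in time $O(2^{c_0a})$~\cite{IPZ}.

\begin{theorem}\label{thm:eth}\leavevmode
\begin{enumerate}
\item For all $d\ge2$ and $n\ge\max\{d,3\}$, there is a non-degenerate cloud $\cX$ of $n^{O(d^2)}$ points in $B_n$ such that $\CD(\cX,d)$ has at least $d^{(n-2)/3}$ finite bars of dimension $0$ and length at least $d^2\log n$.
\item Assume ETH. There is a constant $c>0$ such that the following holds for each fixed $d\ge2$, and also for $d=\lfloor n^{1/3}\rfloor$. No algorithm finds the length of the longest finite bar of $\CD(\cX,d)$, up to additive error $d^2\log n$, in time $d^{cn}$ times a polynomial in the input size. The same is true if only bars of dimension $0$ are considered.
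\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:red}. In contrast to (1), the \v{C}ech module never has more than $N$ bars of dimension $0$. For $d=\lfloor n^{1/3}\rfloor$ we have $d^{cn}=(nd)^{\Omega(n)}$. So (2) rules out the running time $(nd)^{o(n)}$, even if the linear dependence on $N$ is relaxed to a polynomial one.

\section{Discussion}

In high dimension, neither the special form of the Christoffel polynomial nor regularization makes the persistence diagram easier to approximate in the worst case. We close with the limits of our results.

\subsection*{The origin of the hard features.}
The long bars in our reductions come from the intersection of an algebraic variety with the box, and the cloud samples only a small patch of that variety. We make no claim for clouds that densely sample a low-dimensional shape. Nor do our bounds apply in a fixed dimension, such as the cases $n\le3$ of the experiments in~\cite{RS}.

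\subsection*{Regularization.}
The proof of Theorem~\ref{thm:eth} uses $\eps=n^{-\Theta(d^2)}$. For constant $\eps$, our reductions leave open whether error $\delta T$ can be reached in time $2^{o(n)}$. The answer may depend on $d$.

\subsection*{Finer precision.}
For fixed $d$, Theorem~\ref{thm:window} and Example~\ref{ex:two} determine the largest possible length of a finite bar up to an additive constant. We do not know whether $\delta T$ can be replaced by a constant in Theorem~\ref{thm:main}. We have also not determined how well the birth time of the infinite bar can be approximated.

\appendix

\section{Proofs of technical statements}\label{app:tech}

We use the notation of Theorem~\ref{thm:transfer}, and put
\[
k=h+m,\qquad j=d-D+1,\qquad \sigma=1/\lfloor\sqrt{n/k}\rfloor.
\]
We write $X\lesssim Y$ if $X\le\kappa^{O(d^2)}Y$, and $X\asymp Y$ if also $Y\lesssim X$. Since $n/(4k)\le\sigma^{-2}\le n$, we have $L\asymp\eps^{-1}\sigma^{-2j}$. Since $G(0)=0$, we have
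\begin{equation}\label{eq:Glip}
|G(z)|\le\kappa|z|\qquad(z\in B_h).
\end{equation}

Let $\mu_G$ be the law of $(z,G(z))$ for $z$ uniform on $\kappa^{-1}B_h$. By~\eqref{eq:Glip}, it is supported in $B_k$. Let $\mu_\sigma$ be the uniform probability measure on $\sigma B_k$, and put
\[
\mu=\mu_G+\eps\mu_\sigma+\eps\sigma^{2j}\lambda_k.
\]

Partition the $n$ coordinates into $k$ blocks, each of size at least $\sigma^{-2}$. Let $\pi:B_n\to B_k$ take the mean of each block, and let $\iota:B_k\to B_n$ repeat each coordinate over its block. Then $\pi\iota=\mathrm{id}$. For $\tau\in[0,1]$, the linear maps $A_\tau=\tau\,\mathrm{id}+(1-\tau)\iota\pi$ send $B_n$ into itself, and they satisfy
\[
A_\tau A_{\tau'}=A_{\tau\tau'},\qquad \pi A_\tau=\pi,\qquad A_\tau\iota=\iota.
\]
We define measures on $B_n$ and on $B_k$ by
\begin{equation}\label{eq:nu}
\nu=\iota_*\mu+\frac{\eps}{d+1}\sum_{i=0}^d(A_{i/d})_*\lambda_n,
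\qquad
\bar\nu=\pi_*\nu=\mu+\eps\,\pi_*\lambda_n.
\end{equation}
Their total mass lies in $[1,4]$.

\begin{lemma}[Repetition]\label{lem:rep}
We have $d_B(\CD(\nu,d),\CD(\bar\nu,d))\le\log C$, where $C=4^d(d+1)$.
\end{lemma}
\begin{proof}
Let $f\in\R[x]_d$. The map $\tau\mapsto f\circ A_\tau$ is a polynomial of degree at most $d$ with values in $L^2(\lambda_n)$. For the nodes $0,1/d,\dots,1$, the Lagrange basis polynomial of the node $i/d$ is bounded by $\binom di$ on $[0,1]$. Therefore
\[
\|f\circ A_\tau\|_{\lambda_n}^2\le4^d\max_i\|f\circ A_{i/d}\|^2_{\lambda_n}\qquad(0\le\tau\le1).
\]
It follows that
\[
\|f\circ A_\tau\|_\nu^2=\|f\|^2_{\iota_*\mu}+\frac\eps{d+1}\sum_{i=0}^d\|f\circ A_{\tau i/d}\|^2_{\lambda_n}\le C\|f\|^2_\nu.
\]
By~\eqref{eq:var}, this gives $P^\nu_d\circ A_\tau\le CP^\nu_d$. Next, $\|f\circ\iota\|_{\bar\nu}^2=\|f\circ A_0\|^2_\nu\le C\|f\|^2_\nu$, so $P^\nu_d\circ\iota\le CP_d^{\bar\nu}$. Finally, $\|g\circ\pi\|_\nu=\|g\|_{\bar\nu}$ for every polynomial $g$ on $\R^k$, so $P^{\bar\nu}_d\circ\pi\le P^\nu_d$. Now apply Lemma~\ref{lem:inter}.
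\end{proof}

\begin{lemma}[Extrapolation]\label{lem:extra}
For $x=(z,y)\in B_h\times B_m$, put
\[
e=y-G(z),\qquad R=\min\{1,\ \sigma+\kappa|z|+|e|\},\qquad \Psi(x)=|e|\,R^{j-1}.
\]
Then $P^{\bar\nu}_d(x)\asymp\max\{1,L\Psi(x)^2\}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:Glip}, we have $|x|\le\kappa|z|+|e|$ and $|e|\le(1+\kappa)|x|$. Hence $\frac12(\sigma+|x|)\le R\le3\kappa(\sigma+|x|)$. It thus suffices to show that
\begin{equation}\label{eq:goal}
\sqrt{P^{\bar\nu}_d(x)}\asymp1+\eps^{-1/2}\sigma^{-j}\,|e|\,(\sigma+|x|)^{j-1}.
\end{equation}

\emph{Upper bound.} Let $\deg f\le d$ and $\|f\|_{\bar\nu}\le1$. The polynomial $g(z)=f(z,G(z))$ has degree at most $d^2$, and $\|g(\cdot/\kappa)\|_{\lambda_h}=\|f\|_{\mu_G}\le1$. By~\eqref{eq:norms},
\begin{equation}\label{eq:ongraph}
|f(z,G(z))|\le\|g\|_1\le\kappa^{d^2}\|g(\cdot/\kappa)\|_1\lesssim1\qquad(z\in B_h).
\end{equation}
Let $f_i$ be the homogeneous part of $f$ of degree $i$. The other two summands of $\mu$ give $\|f(\sigma\,\cdot)\|_{\lambda_k}\le\eps^{-1/2}$ and $\|f\|_{\lambda_k}\le\eps^{-1/2}\sigma^{-j}$. Applying~\eqref{eq:norms} to both, we find
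\[
\|f_i\|_1\lesssim\eps^{-1/2}\sigma^{-\min\{i,j\}}.
\]
All points of the segment from $(z,G(z))$ to $x$ have norm at most $\kappa|x|$. So
\[
|f(x)-f(z,G(z))|\le|e|\sum_{i=1}^d i\,\|f_i\|_1(\kappa|x|)^{i-1}
\lesssim\eps^{-1/2}|e|\sum_{i=1}^d\sigma^{-\min\{i,j\}}|x|^{i-1}.
\]
Each term of the last sum is at most $\sigma^{-j}(\sigma+|x|)^{j-1}$. For $i\le j$ this follows by writing the term as $\sigma^{-j}\sigma^{j-i}|x|^{i-1}$, and for $i>j$ it follows from $|x|\le1$. Together with~\eqref{eq:ongraph}, this proves the upper bound in~\eqref{eq:goal}.

\emph{Lower bound.} Constant polynomials give $P_d^{\bar\nu}\ge1/4$. Choose $i$ with $|e_i|=|e|$. Let $\xi$ be plus or minus a coordinate function on $\R^k$, chosen so that $\xi(x)=|x|$. In the variables $x'=(z',y')$, consider
\[
f(x')=\big(y'_i-G_i(z')\big)\big(\sigma+\xi(x')\big)^{j-1}.
\]
This polynomial has degree at most $D+j-1=d$, and it vanishes on the support of $\mu_G$. Clearly $\|f\|_{\lambda_k}\lesssim1$. Its first factor has no constant term, so $\|f(\sigma\,\cdot)\|_1\le(1+\kappa)\sigma(2\sigma)^{j-1}\lesssim\sigma^j$. In particular, $\|f\|_{\mu_\sigma}\lesssim\sigma^j$.

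Under $\pi_*\lambda_n$, the coordinates are independent means of at least $\sigma^{-2}$ uniform variables. By~\eqref{eq:moments}, a monomial of degree $r\le d$ has norm at most $d^{d/2}\sigma^r$ for this measure. Hence
\[
\|f\|_{\pi_*\lambda_n}\le d^{d/2}\|f(\sigma\,\cdot)\|_1\lesssim\sigma^j.
\]
Adding the contributions to $\bar\nu$ gives $\|f\|_{\bar\nu}\lesssim\eps^{1/2}\sigma^j$. Since $|f(x)|=|e|(\sigma+|x|)^{j-1}$, the lower bound in~\eqref{eq:goal} follows.
\end{proof}

The last lemma uses the standard construction of variables with limited independence~\cite{Jof}.

\begin{lemma}[Discretization]\label{lem:disc}
For $n\ge2$ and $\ell\ge1$, one can compute in time $(n\ell)^{O(\ell)}$ a cloud $\mathcal U$ in $B_n$ with
\[
\tfrac12\|f\|^2_{\lambda_n}\le\|f\|^2_{\mu_{\mathcal U}}\le2\|f\|^2_{\lambda_n}\qquad(f\in\R[x]_\ell).
\]
\end{lemma}
\begin{proof}
Choose a prime $q$ between $8n\ell^2(\ell+1)^2$ and twice this number. Divide $[-1,1]$ into $q$ equal intervals, and let $\omega$ be the uniform probability measure on their midpoints. Let $f$ be univariate of degree at most $\ell$. By Markov's inequality, $f^2$ has Lipschitz constant at most $4\ell^2\|f\|_\infty^2\le4\ell^2(\ell+1)^2\|f\|^2_{\lambda_1}$. Hence
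\[
\big|\|f\|_\omega^2-\|f\|^2_{\lambda_1}\big|\le\tfrac1{2n}\|f\|^2_{\lambda_1}.
\]
Applying this in one coordinate at a time gives the required inequalities for the product measure $\omega^{\otimes n}$.

Now identify the midpoints with $\mathbb F_q$. Let $\mathcal U$ list the points $(g(1),\dots,g(n))$ for the $q^{2\ell}$ polynomials $g$ over $\mathbb F_q$ of degree less than $2\ell$. Under $\mu_{\mathcal U}$, any set of at most $2\ell$ coordinates is independent, and each has law $\omega$. So $\mu_{\mathcal U}$ and $\omega^{\otimes n}$ have the same moments up to order $2\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We first identify the persistence of $\log\max\{1,L\Psi^2\}$. Let $y(z)\in B_m$ be obtained by clipping each coordinate of $G(z)$ to $[-1,1]$. Moving $y$ linearly to $y(z)$ does not increase any $|e_i|$, so it does not increase $\Psi$. At $(z,y(z))$ we have $|e|=v_G(z)$. If this is positive, then $\kappa|z|>1$ by~\eqref{eq:Glip}, and so $R=1$. In all cases, $\Psi(z,y(z))=v_G(z)$.

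By Lemma~\ref{lem:inter} with $c=0$, the function $\log\max\{1,L\Psi^2\}$ has the same diagram as~\eqref{eq:model}. Lemmas~\ref{lem:rep} and~\ref{lem:extra} now show that $\CD(\nu,d)$ is within $O(d^2\log\kappa)$ of~\eqref{eq:model}.

The measure $\nu$ is a weighted sum of $d+4$ measures $F_*\lambda_n$, where each $F:B_n\to B_n$ is a polynomial map of degree at most $d$ with rational coefficients. The weights become integers after multiplication by $W=(d+1)\sigma^{-2j}/\eps$. Take $\mathcal U$ from Lemma~\ref{lem:disc} with $\ell=d^2$, and let $\cX$ contain each list $F(\mathcal U)$ with the corresponding integer multiplicity. Then $N\le4W|\mathcal U|$, and (3) follows.

For $f\in\R[x]_d$, each $f\circ F$ has degree at most $d^2$. The mass of $\nu$ lies in $[1,4]$, and $\nu\ge\frac\eps{d+1}\lambda_n$. Therefore
\[
\frac{\eps}{8(d+1)}\|f\|^2_{\lambda_n}\le\frac18\|f\|_\nu^2\le\|f\|^2_{\mu_\cX}\le\|f\|^2_{\mu_\cX+\eps\lambda_n}\le(d+3)\|f\|_\nu^2 .
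\]
By~\eqref{eq:var}, the logarithms of the Christoffel polynomials of $\nu$, $\mu_\cX$ and $\mu_\cX+\eps\lambda_n$ differ by $O(\log d)$. This proves (1). The same inequalities and the bound $P^{\lambda_n}_d\le3^ds(n,d)$ on $B_n$ give (2).
\end{proof}

\section{Details on the reductions}\label{app:red}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Put $L=10^T$. We use variables $z\in B_a$, and one further variable $u_{C,\omega}\in[-1,1]$ for each clause $C$ and each literal $\omega\in C$. Let $\phi_\omega(z)=2z_i-1$ if $\omega=z_i$, and $\phi_\omega(z)=(a+2)(1-2z_i)$ if $\omega=1-z_i$. Define
\[
g_C(z,u)=\sum_{\omega\in C}\frac{1+u_{C,\omega}}2\,\phi_\omega(z),
\qquad
\theta_C=\frac1{a(a+2)\lceil L^{(1-\tau_C)/2}\rceil}.
\]
As $C$ contains a negative literal, we have $1\le g_C(0)\le a(a+2)$. Let $G$ have the components
\[
G_C=(1+\theta_C)\big(1-g_C/g_C(0)\big).
\]
This map is quadratic, with $G(0)=0$, $h+m=|\Phi|$ and $\|G_C\|_1=O(a^2)$. So Theorem~\ref{thm:transfer} applies with $D=2$ and $\kappa=|\Phi|^{O(1)}$. It remains to identify the module~\eqref{eq:model}.

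The condition $|G_C|\le1+r$ reads
\[
\eta_C\le g_C\le g_C(0)\,\frac{2+\theta_C+r}{1+\theta_C},
\qquad\text{where}\quad
\eta_C:=g_C(0)\,\frac{\theta_C-r}{1+\theta_C}.
\]
For fixed $z$, the function $g_C$ is affine in $u$. Its range is an interval that contains $0$ and has right endpoint $\sum_{\omega\in C}\phi_\omega(z)_+$, where $t_+=\max\{t,0\}$. Different clauses use different variables $u$. Hence the projection $(z,u)\mapsto z$ maps $S_r$, with convex fibres, onto
\[
Y_r=\Big\{z\in B_a:\ \sum_{\omega\in C}\phi_\omega(z)_+\ge\eta_C\ \text{ for all $C$ with }\theta_C>r\Big\}.
\]
A continuous surjection between compact polyhedra with contractible fibres induces an isomorphism in homology, by the Vietoris-Begle theorem~\cite[Section~6.9]{Spa}. Compact semialgebraic sets are triangulable, so $H_*(S_r)\cong H_*(Y_r)$.

Call $C$ \emph{active} if $\theta_C>r$. In that case $0<\eta_C\le1$. Let $Z_r\subseteq[0,1]^a$ be the set on which all active clauses hold. A literal equal to $1$ has $\phi_\omega\ge1$, so $Z_r\subseteq Y_r$. We deform $Y_r$ into $Z_r$ in two stages.

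First, raise all negative coordinates continuously to $0$. For such a coordinate, the positive literal contributes $0$ throughout, and the negative literal contributes at least $1$ throughout. So we stay in $Y_r$.

Second, replace each $z_i$ by $\frac12+M(z_i-\frac12)$, clipped to $[0,1]$, and let $M$ increase from $1$. No term $\phi_\omega(z)_+$ decreases. Each active clause has a literal with $\phi_\omega\ge\eta_C/(2a)$, and this literal becomes $1$ once $M\ge2a(a+2)/\eta_C$. So we end in $Z_r$.

Both stages map $Z_r$ into itself. The inclusion $Z_r\subseteq Y_r$ is therefore a homotopy equivalence. The projections and inclusions commute with the inclusions for increasing $r$. Thus~\eqref{eq:model} is the homology of the filtration that starts at time $0$ and drops each clause $C$ at time
\[
\log(L\theta_C^2)=\tau_CT+O(\log|\Phi|).
\]
This filtration is $O(\log|\Phi|)$-interleaved with $K_{t/T}(\Phi)$, which proves the estimate. If all lifetimes equal $1$, then $\theta_C=1/(a(a+2))$, and the running time follows from Theorem~\ref{thm:transfer}(3).
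\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pspace}]
Fix a deterministic polynomial-space machine and an input. Encode each configuration, together with a step counter large enough for the whole computation, as a string in $\{0,1\}^c$ of polynomial length. Reserve two further strings $\mathsf{acc}$ and $\mathsf{rej}$. We may assume that the initial configuration $x^0$ is not halting.

Define a map $F$ on $\{0,1\}^c$ as follows. It fixes $\mathsf{acc}$ and $\mathsf{rej}$. It sends accepting configurations to $\mathsf{acc}$. It advances each non-halting configuration whose counter is not exhausted by one step, increasing the counter. It sends all other strings to $\mathsf{rej}$. The edges $\{x,F(x)\}$ with $x\ne F(x)$ then form a forest of two trees, rooted at $\mathsf{acc}$ and $\mathsf{rej}$.

Let $\Gamma$ be the simple bipartite graph on two copies of $\{0,1\}^c$ whose edges are the pairs $(x,x)$, the pairs $(x,F(x))$, and the pair $(x^0,\mathsf{acc})$. Contracting the edges $(x,x)$ gives the forest with one extra edge from $x^0$ to $\mathsf{acc}$. So $\Gamma$ is a tree if the machine rejects, and is disconnected if it accepts.

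The edges of $\Gamma$ are recognized by a Boolean circuit of polynomial size. Consider the unit cube with coordinates $(x,x',g,v)$, where $x,x'\in[0,1]^c$, $v\in[0,1]$, and $g$ has one coordinate per gate. Define
\begin{align*}
K^1&=\{v=0,\ x\text{ is Boolean}\},\qquad K^2=\{v=1,\ x'\text{ is Boolean}\},\\
K^3&=\{(x,x')\text{ is an edge of $\Gamma$, and $g$ lists the gate values on input }(x,x')\}.
\end{align*}
The clause $\{z_i,1-z_i\}$ says that $z_i$ is Boolean, and each gate is described by a bounded number of clauses. So each $K^i$ is defined by polynomially many clauses. Their union $K$ is defined by the clauses $C_1\cup C_2\cup C_3$, where $C_i$ is a clause for $K^i$. All of these contain a negative literal, because every $C_1$ does.

The set $K^1\cup K^2$ is a disjoint union of cubes, one for each vertex of $\Gamma$. The set $K^3$ is a disjoint union of segments, one for each edge, and each segment joins the two corresponding cubes. Collapsing the cubes shows that $K\simeq\Gamma$. This settles the case $p=0$.

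Finally, if $K\subseteq[0,1]^a$, take a new variable $w$ and add both $w$ and $1-w$ to every clause. This gives the set $(K\times[0,1])\cup([0,1]^a\times\{0,1\})$, which is homotopy equivalent to the suspension of $K$. Doing this $p$ times moves $\widetilde H_0$ to $\widetilde H_p$ and preserves contractibility.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $n\ge\max\{d,3\}$. Let $\ell\ge1$ be the largest integer for which $M=2^\ell$ satisfies $2M-2\le d$. Then $M\le d<M^3$. Take an instance of $1$-in-$3$-SAT with $a\le(n-2)\ell$ variables. This is a set of triples of Boolean literals, and we ask for an assignment that makes exactly one literal of each triple true.

\emph{Encoding the instance.} Let $-1=t_1<\dots<t_M=1$ be equally spaced nodes, labelled by $\{0,1\}^\ell$. Assign at most $\ell$ Boolean variables to each coordinate of $z\in B_{n-2}$. By interpolation, each Boolean literal $\omega$ is represented by a polynomial $\beta_\omega$ of degree less than $M$ in one coordinate, which takes the truth values of $\omega$ on the nodes. Lagrange's formula gives $\|\beta_\omega\|_1\le d^d$, so $\beta_\omega$ is $d^{d+1}$-Lipschitz on $[-1,1]$. Put
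\[
q(z)=\sum_{i=1}^{n-2}(1-z_i^2)\prod_{l=2}^{M-1}(z_i-t_l)^2+\sum_{\text{triples }C}\Big(\sum_{\omega\in C}\beta_\omega(z)-1\Big)^2 .
\]
This polynomial has degree at most $d$ and is nonnegative on $B_{n-2}$. It vanishes at the grid points that encode solutions.

Let $\eta=d^{-d-1}/6$. If some $z_i$ is at distance at least $\eta$ from all nodes, then $q(z)\ge\eta^d$. Otherwise, round $z$ to the nearest grid point. Each triple violated by that point contributes at least $1/4\ge\eta^d$ to $q(z)$. Hence, on $B_{n-2}$,
\begin{equation}\label{eq:round}
q(z)<\eta^d\ \Longrightarrow\ z\text{ is within $\eta$ of a grid point that encodes a solution.}
\end{equation}

\emph{A single inequality.} Put $H=10(1+\|q\|_1)$, $\xi=q(0)/H\in[0,\frac1{10}]$ and $r_0=\eta^d/H<\frac14$. There are $O(a^3)$ triples, so $r_0\ge n^{-O(d^2)}$. Define
\[
G(z,u)=q(z)/H-\xi+(5+\xi)u-4u^2.
\]
Then $G(0)=0$ and $\|G\|_1\le10$. As a function of $u$, it increases up to $u_0=(5+\xi)/8$ and then decreases. Moreover, for $z\in B_{n-2}$,
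\[
|G(z,0)|\le\tfrac1{10},\qquad G(z,u_0)\ge\tfrac{25}{16}-\tfrac1{10}>\tfrac54,\qquad G(z,1)=1+q(z)/H.
\]
For $0\le r\le1/4$, the hyperplane $u=u_0$ thus misses $S_r$ and splits it into two parts. The lower part retracts vertically onto $B_{n-2}\times\{0\}$, so it is contractible. The upper part retracts vertically onto $\{z\in B_{n-2}:q(z)\le Hr\}\times\{1\}$. For $r\ge9$, the set $S_r$ is the whole box.

Apply Theorem~\ref{thm:transfer} with $h=n-1$, $m=1$, $D=d$, $\kappa=\max\{n,10\}$ and $\eps=n^{-Ad^2}$, where $A$ is a large absolute integer. The cloud has $n^{O(d^2)}$ points and is computed in time $n^{O(d^2)}$. We have $\log L\ge Ad^2\log n$, while the error is $O(d^2\log n)$ with a constant independent of $A$.

\emph{Proof of (1).} Take an instance with no triples. By~\eqref{eq:round}, the $M^{n-2}$ grid points lie in different components of $\{z\in B_{n-2}:q(z)\le Hr\}$ for all $r<r_0$. Together with the lower part, they give $M^{n-2}\ge d^{(n-2)/3}$ finite bars of~\eqref{eq:model} of dimension $0$ and length at least $\log(Lr_0^2)$. For large $A$, these are matched to bars of $\CD(\cX,d)$ of length at least $d^2\log n$.

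\emph{Proof of (2).} If the instance has a solution, then both parts of $S_r$ are nonempty for $0\le r\le1/4$. So~\eqref{eq:model} has a finite bar of dimension $0$ and length at least $\log(L/16)$. If it has no solution, then $S_r$ is contractible for $r<r_0$, by~\eqref{eq:round}. All finite bars of~\eqref{eq:model} then have length at most $2\log(9/r_0)=O(d^2\log n)$. For large $A$, an estimate of the longest finite bar of $\CD(\cX,d)$ with error $d^2\log n$ therefore decides the instance.

By the sparsification lemma~\cite{IPZ} and the linear-size reduction from $3$-SAT~\cite{Schaefer}, ETH gives a constant $c_1>0$ such that $1$-in-$3$-SAT cannot be solved in time $O(2^{c_1a})$. Given $a$, choose the least $n\ge\max\{d,8\}$ with $(n-2)\ell\ge a$. Here $d$ is either fixed or equal to $\lfloor n^{1/3}\rfloor$. Increasing $n$ by one increases $\ell$ by at most one, so $n\ell\le3a$ for large $a$. In both cases the reduction takes time $n^{O(d^2)}=2^{o(a)}$, and $d^{cn}\le2^{3c\ell n}\le2^{9ca}$. An algorithm as in (2) with $c=c_1/10$ would thus contradict ETH.
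\end{proof}

\end{document}
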